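# Exact thresholds for vanishing relaxation parameters in products of finitely many projections and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the relaxation parameters in a cyclic product of finitely many mappings with a common fixed point may tend to zero in Hilbert space. The parameters of the $k$th sweep are arbitrary numbers in $[\xi_k,\zeta]$, where $\{\xi_k\}\subset(0,1]$ is nonincreasing and $1\le\zeta<2$. For projections onto closed convex sets, weak convergence is guaranteed for every finite family if and only if $\liminf\xi_k\log^2k>0$. For projections onto subspaces, strong convergence is guaranteed if and only if $\sum\sqrt{\xi_k}/k=\infty$. For firmly nonexpansive mappings, weak convergence is guaranteed if and only if $\inf\xi_k>0$. The counterexamples use at most ten mappings. For unrelaxed projections in an irregular order, we show that gaps of size $O(\log n)$ guarantee weak convergence, and that any nondecreasing gap bound which guarantees it must be $O(\log^2n)$.

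**Keywords:** nonexpansive mapping; metric projection; relaxation parameter; weak convergence; common fixed points

## 1 Introduction

Suppose that $T_1,\dots,T_N$ are nonexpansive mappings of a real Hilbert space $H$ and that $C=\bigcap_i\operatorname{Fix}(T_i)$ is nonempty. An algorithm which works over $C$ must give enough weight to each mapping. This paper asks how much is enough.

In 2003, Xu [1] applied the mappings cyclically, under an extra condition on the fixed point sets of their products. In 2011, Buong and Duong [2] avoided that condition by composing the relaxed mappings
$$T_i^k=(1-\beta_k^i)I+\beta_k^iT_i .$$
Zhou and Wang [3] simplified their method. In 2014, Zhang and Yang [4] considered
$$x_{k+1}=\alpha_k\gamma Vx_k+(I-\mu\alpha_kF)T_N^k\cdots T_1^kx_k \tag{1.1}$$
and proved, under suitable hypotheses, strong convergence to the solution of a variational inequality over $C$. They keep all $\beta_k^i$ above a fixed positive number. This lets them pass from a small residual of the product to a conclusion about each factor.

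To isolate the role of this lower bound, we take $\alpha_k=0$ and let the bound decay. Replacing $T_i$ by $(I+T_i)/2$ only doubles the parameters, so from now on the $T_i$ are firmly nonexpansive. We study
$$x_{k+1}=T_N^k\cdots T_1^kx_k,\qquad \xi_k\le\beta_k^i\le\zeta . \tag{1.2}$$
Throughout, $\zeta\in[1,2)$ is fixed and $\{\xi_k\}\subset(0,1]$ is nonincreasing.

When $\inf\xi_k>0$, weak convergence is classical and goes back to Bregman [5] and Browder [6]. In 1989, Aharoni and Censor [7] showed for block-iterative projections in finite dimensions that it suffices for the weights of each set to have a divergent sum. In Hilbert space, the divergence conditions of Tseng [8] and of Bauschke and Borwein [9] provide one weak cluster point in $C$. They leave the behavior of the whole sequence undecided.

A parallel question concerns projections applied in an irregular order. In 1965, Amemiya and Ando [10] proved weak convergence for subspaces in any order. Dye and Reich [11] did so for three convex sets, and the general case is left open in [12]. For subspaces, Sakai [13] proved strong convergence when the gaps between uses of each subspace are bounded. Paszkiewicz [14] showed that strong convergence fails for general orders; see also [15].

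We find the exact condition on $\{\xi_k\}$ in three settings. In each row, the condition is necessary and sufficient for convergence of (1.2) to a point of $C$ for all finite families, all starting points and all admissible parameters.

| Mappings | Convergence | Condition |
|---|---|---|
| projections onto closed convex sets | weak | $\liminf\xi_k\log^2k>0$ |
| projections onto closed subspaces | strong | $\sum\sqrt{\xi_k}/k=\infty$ |
| firmly nonexpansive mappings | weak | $\inf\xi_k>0$ |

The first condition has a simple explanation. An orbit that is nearly feasible at time $k$ must cross about $\log k$ dyadic time scales to become infeasible again. Each crossing uses up about $\sqrt{\xi_k}$ of its squared distance to a fixed point of $C$. The main difficulty is to attain this cost with a bounded number of sets (Lemma 2.5).

Several ideas are borrowed. Comparing the last iterate with all earlier ones follows Shamir and Zhang [16]. The sufficiency proof for subspaces adapts the greedy approximation argument of Jones [17] and Temlyakov [18], which Borodin and Kopecká [19] carried over to remote projections. Turning a vector by many small projections on separated time scales comes from [14, 15, 20].

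At the end of the paper we treat irregular orders. There we place the critical gap between $\log n$ and $\log^2n$, without determining it exactly.

## 2 Preliminaries

We write $P_G$ for the metric projection onto $G$, and $a\lesssim b$ when $a\le cb$ with an absolute constant $c$. A mapping $T$ is firmly nonexpansive if $2T-I$ is nonexpansive. Convex combinations of projections have this property.

**Lemma 2.1** ([21]) (i) *If $\|x_k-p\|$ is nonincreasing for every $p$ in a nonempty set $C$, and all weak cluster points of $\{x_k\}$ lie in $C$, then $\{x_k\}$ converges weakly to a point of $C$.*

(ii) *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

**Lemma 2.2** (Hardy [22]) *For nonnegative numbers $a_n$,*
$$\sum_n\Big(\frac{a_1+\dots+a_n}{n}\Big)^2\le4\sum_na_n^2 .$$

The next lemma gives all our convergence results for projections.

**Lemma 2.3** *Let $C_1,\dots,C_N$ be closed convex sets with intersection $C\neq\emptyset$, and put $D(y)=\max_i\operatorname{dist}(y,C_i)$. Let*
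$$y_{n+1}=y_n+\beta_n(P_{C_{r(n)}}y_n-y_n),\qquad0\le\beta_n\le\zeta,$$
*and set $a_n=\sqrt{\beta_n}\operatorname{dist}(y_n,C_{r(n)})$ and $D_n=D(y_n)$. Then $\|y_n-p\|$ is nonincreasing for $p\in C$, and $\sum a_n^2<\infty$. Moreover:*

(i) *If $\Lambda\ge1$, $n-m>2\Lambda$, $\sum_{s=m}^{n-1}a_s^2\le\Delta$ and $\sum_{s=m}^{n-1}D_s^2\le\Lambda^2\Delta$, then*
$$D_n^2\le\frac{14\Lambda\Delta}{\log\big((n-m)/(2\Lambda)\big)} .$$

(ii) *If the $C_i$ are subspaces, and some $t_n\ge0$ satisfy $\sum t_n^2D_n^2<\infty$ and $\sum t_n/n=\infty$, then $\{y_n\}$ converges strongly to a point of $C$.*

*Proof* Let $G$ be closed and convex, and let $d=\operatorname{dist}(\cdot,G)$. The inequality $\langle x-P_Gx,P_Gy-P_Gx\rangle\le0$ gives
$$\|x+\beta(P_Gx-x)-y\|^2\le\|x-y\|^2-\beta(2-\beta)d(x)^2+2\beta d(x)d(y). \tag{2.1}$$
Hence, for every $y\in H$,
$$\|y_{n+1}-y\|^2\le\|y_n-y\|^2-(2-\zeta)a_n^2+3a_nD(y).$$
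Taking $y\in C$ proves the first assertions.

(i) Taking $y=y_s$ and summing gives $\|y_n-y_s\|^2\le3D_s\sum_{j=s}^{n-1}a_j$. Since $D$ is 1-Lipschitz,
$$D_n^2\le2D_s^2+6D_s\sum_{j=s}^{n-1}a_j .$$
Divide by $n-s$ and sum over $m\le s\le n-\lceil\Lambda\rceil$. The left side is at least $D_n^2\log((n-m)/(2\Lambda))$. The first term on the right contributes at most $2\Lambda\Delta$. The second contributes at most $12\Lambda\Delta$, by the Cauchy–Schwarz inequality and Lemma 2.2 applied to $a_{n-1},\dots,a_m$.

(ii) Put $U_n=D_n\sum_{j<n}a_j$. Lemma 2.2 gives $\sum t_nU_n/n<\infty$, so $U_n\to0$ along a subsequence. Since $y_j-y_{j+1}\perp C_{r(j)}$, we have for $s<n$
$$\|y_s-y_n\|^2=\|y_s\|^2-\|y_n\|^2-2\langle y_s-y_n,y_n\rangle\le\|y_s\|^2-\|y_n\|^2+3U_n .$$
The norms converge, so letting $n\to\infty$ along the subsequence shows that $\{y_s\}$ is Cauchy. Finally, $\sum t_n/n=\infty$ implies $\sum t_n^2=\infty$. Thus $\liminf D_n=0$, and the limit lies in $C$. □

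Our counterexamples are built in the following form.

**Definition 2.1** A *system* on a Hilbert space $X$ is a countable family of sets $G_n$, each of the form $\{\langle\cdot,g\rangle\ge0\}$ or $\{\langle\cdot,g\rangle=0\}$. Each set has one of finitely many colors and a weight $\varepsilon_n>0$, with $\sum\varepsilon_n\le1$. For $\beta^i\in[0,1]$, put
$$A_i=\sum_{n\text{ of color }i}\varepsilon_n(I-P_{G_n}),\qquad S_\beta=I-\sum_i\beta^iA_i,\qquad f(z)=\sum_n\varepsilon_n\operatorname{dist}(z,G_n)^2 .$$
A *track* is a sequence $\{z_k\}$ together with *switches* $\chi_k$, which are vectors with one entry $0$ or $1$ for each color. Its *defect* is $\sum_k\|z_{k+1}-S_{\chi_k}z_k\|$.

Note that $f(z)\le\|z\|^2$. A system extends to any larger Hilbert space by keeping its normal vectors.

**Lemma 2.4** *Consider a system with $N-1$ colors.*

(i) *There are closed convex cones $C_1,\dots,C_{N-1}$ in a larger Hilbert space such that, with $C_N=X$, a sweep of relaxed projections with parameters $(\beta^1,\dots,\beta^{N-1},1)$ acts on $X$ as $S_\beta$. If all $G_n$ are hyperplanes, the cones are subspaces.*

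(ii) *Given a track, let $x_0=z_0$ and $x_{k+1}=S_{\beta_k}x_k$, where $0\le\beta_k^i-\chi_k^i\le\theta_k$. Then $\sup_k\|x_k-z_k\|$ is at most the defect plus $\big(\sum_k\theta_kf(z_k)\big)^{1/2}$.*

*Proof* (i) We use Pierra's product space [23]. Take the Hilbert sum of copies of $X$ with weights $\varepsilon_n$, adding one copy for any remaining weight, and identify $X$ with the diagonal. Let $C_i$ require the $n$th coordinate to lie in $G_n$ for every $n$ of color $i$. The first $N-1$ projections act on disjoint groups of coordinates, and the last takes the weighted mean.

(ii) The vector $S_\beta x-S_\chi z$ is a convex combination of $x-z$, the vectors $P_{G_n}x-P_{G_n}z$, and the vectors $P_{G_n}x-z$. The last ones have coefficients at most $\theta\varepsilon_n$. By (2.1), $\|P_{G_n}x-z\|^2\le\|x-z\|^2+\operatorname{dist}(z,G_n)^2$. Therefore
$$\|S_\beta x-S_\chi z\|^2\le\|x-z\|^2+\theta f(z),$$
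and the assertion follows by induction. □

The next lemma turns a vector through a right angle on the time scale $2^j$, using three colors. With the parameter floor $\xi=K^{-2}$, both the defect and the sum in Lemma 2.4(ii) are of order $\sqrt\xi$.

**Lemma 2.5** *There are absolute constants $m_0$ and $c_0$ with the following property. Let $m\ge m_0$ and $j\ge30m^2$ be integers, and put $K=2^m$. Then some finite-dimensional space carries a three-color system of hyperplanes of total weight at most $1/K$, orthonormal vectors $v,v'$, and a track $z_0=v,\dots,z_T=v'$ in the unit ball, such that:*

(a) *$2^j\le T\le2K2^j$, and the defect is $\lesssim1/K$;*

(b) *$f(v),f(v')\le8\cdot2^{-j}$, and $\sum_{k<T}f(z_k)\lesssim K$;*

(c) *$\langle z_k,v\rangle\ge-c_0K^{-1/2}$ for all $k$.*

*Proof* The construction imitates a switched-capacitor circuit. Switching frequencies select the binary digits of a number $\theta$, and the orbit is drawn toward the line through $(1-\theta)v+\theta v'$.

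*Step 1: the system.* Put
$$L=K^2,\quad\lambda=2^{-j}L,\quad\Theta=K^{-6}/\lambda,\quad\tau_\nu=L^\nu,\quad\sigma_\nu=L^{4m+1-\nu}\quad(1\le\nu\le2m).$$
All of these are powers of $2$, and $\lambda\sigma_1\le K^{-19}$.

A vector $z$ has coordinates $x,x'$, $u_l$ $(1\le l\le m)$ and $p_\nu,q_\nu$ $(1\le\nu\le2m)$. Each coordinate $c$ has a time scale $t_c$. It is $1/\lambda$ for $x$ and $x'$, $\Theta$ for $u_l$, $\tau_\nu$ for $p_\nu$, and $\sigma_\nu$ for $q_\nu$. Define $\|z\|^2=\lambda\sum_ct_cc^2$.

Let $e_c$ be the coordinate vectors, and put $v=e_x$ and $v'=e_{x'}$. Write $s=x+x'$ and $z^\circ=z-xv-x'v'$. Enumerate $\{1,\dots,m\}\times\{0,1\}$ as $(l(\nu),b(\nu))$, put $g_\nu=(2/3)^{l(\nu)}$, and define
$$Q_0=\Big(x'-\sum_l2^{-l}u_l\Big)^2+\|z^\circ\|^2,\qquad Q_1=\sum_\nu g_\nu(u_{l(\nu)}-p_\nu)^2,$$
$$Q_2=\sum_\nu g_\nu(p_\nu-q_\nu)^2,\qquad Q_3=\sum_\nu g_\nu(q_\nu-b(\nu)s)^2 .$$
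For $i=1,2,3$, let $A_i$ be the positive operator with quadratic form $2^{-j}(Q_0+Q_i)$. Put $A=A_1+A_2+A_3$. Then $\langle Ae_c,e_c\rangle\le8\cdot2^{-j}$ for every $c$. As $t_c\ge L$, a suitable $m_0$ gives
$$\operatorname{tr}A\le8(5m+2)L^{-2}\le1/(2L).$$
Diagonalizing the $A_i$ produces a system of hyperplanes of total weight $\operatorname{tr}A$, with $f(z)=\langle Az,z\rangle$. Since $0\le I-S_\chi\le A$,
$$\big|\sqrt{f(S_\chi z)}-\sqrt{f(z)}\big|\le\|A\|\sqrt{f(z)}\le\sqrt{f(z)}/(2L). \tag{2.2}$$

A *block* of type $i$ consists of the $L+1$ steps
$$W_i=(I-A_i)^{L/2}(I-A)(I-A_i)^{L/2}.$$
Put $B_i=I-W_i$. With $z'=(I-A_i)^{L/2}z$ we have $\langle B_iz,z\rangle=\|z\|^2-\|z'\|^2+f(z')$. Hence (2.2) gives
$$0\le B_i\le I,\qquad\tfrac12LA_i\le B_i\le LA_i+2A . \tag{2.3}$$

*Step 2: one stage.* Fix $\theta=\sum_{l=1}^mb_l2^{-l}$ with $b_l\in\{0,1\}$, and let $h$ be the unit vector along $(1-\theta)v+\theta v'$. For each $l$, let $\mu$ be the index of $(l,b_l)$. A *period* is the following word of $2\sigma_\mu$ blocks, read from left to right:
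$$\big(1^{\tau_\mu}2^{\tau_\mu}\big)^{\sigma_\mu/(2\tau_\mu)}\,3^{\sigma_\mu}.$$
We call the factors $1^{\tau_\mu}$, $2^{\tau_\mu}$ and $3^{\sigma_\mu}$ *runs*. *Slot* $l$ repeats its period for $2^{-l}\Theta$ blocks. A *cycle* consists of slots $1,\dots,m$, and a *stage* consists of $K^6$ cycles. Thus a stage has between $1/(2\lambda)$ and $1/\lambda$ blocks.

Let $\Phi$ be the linear contraction performed by the stage. We claim that, for an absolute $\kappa<1$,
$$\|\Phi z\|\le\kappa\|z\|\quad(z\perp h),\qquad1-\langle\Phi h,h\rangle\lesssim K^{-2}. \tag{2.4}$$

*Step 3: the first estimate.* Let $z^t$ be the orbit of $z$ after $t$ blocks, and let $i(t)$ be the type of the next block. Put
$$E_t=\langle B_{i(t)}z^t,z^t\rangle/\lambda,\qquad e=\|z\|^2-\|\Phi z\|^2 .$$
Then $\lambda\sum E_t\le e$, and $(Q_0+Q_{i(t)})(z^t)\le2E_t$ by (2.3). In block $t$, the coordinate $c$ changes by
$$|\langle B_{i(t)}z^t,e_c\rangle|/(\lambda t_c)\lesssim\sqrt{E_t}/t_c .$$
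Consequently, on an interval of at most $2t_c$ blocks where $E_t$ has mean $\bar E$,
$$c\text{ varies by }\lesssim\sqrt{\bar E}. \tag{2.5}$$
In particular, $x$ and $x'$ vary by $\lesssim\sqrt e$ during the stage.

Choose a cycle in which $E_t$ has mean at most $2e$. In its slot $l$, choose a period, and in that period a factor $1^{\tau_\mu}2^{\tau_\mu}$, both with mean $\lesssim2^le$. The two runs of this factor and the final run of the period each contain a time with $E_t\lesssim2^le$. At these three times, respectively,
$$|u_l-p_\mu|,\quad|p_\mu-q_\mu|,\quad|q_\mu-b_ls|\ \lesssim\ 3^{l/2}\sqrt e .$$
Apply (2.5) to $p_\mu$ on the factor, to $q_\mu$ on the period, and to $u_l$ on the cycle. It follows that $|u_l-b_ls|\lesssim3^{l/2}\sqrt e$ throughout the cycle.

At some time $t$ of the cycle, $Q_0(z^t)\le4e$. Since $\sum2^{-l}3^{l/2}<\infty$, at this time both $|x'-\theta s|$ and $\|(z^t)^\circ\|$ are $\lesssim\sqrt e$. If $z\perp h$, then also $|\langle z^t,h\rangle|\lesssim\sqrt e$. Hence $\|\Phi z\|^2\le\|z^t\|^2\lesssim e$, which is the first estimate in (2.4).

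*Step 4: the second estimate.* For the slot with index $\mu$, define a comparison vector $y$ as follows. Its coordinates $x,x'$ are those of $h$, we take $u_l=b_ls$ for all $l$, and
$$p_\nu=q_\nu=\begin{cases}b(\nu)s,&\nu<\mu,\\u_{l(\nu)},&\nu\ge\mu.\end{cases}$$
For a run of type $i$ and length $t$ in this slot, modify $y$ to a vector $y'$ with $Q_i(y')=0$:

- for $i=1$, change $p_\nu$ to $u_{l(\nu)}$ for $\nu<\mu$;
- for $i=2$, change nothing;
- for $i=3$, change $q_\nu$ to $b(\nu)s$ for $\nu>\mu$.

Because $\tau_\nu$ increases and $\sigma_\nu$ decreases by the factor $L$, we have $\|y-y'\|^2\lesssim\lambda t/L$. All coordinates are bounded by $\sqrt2$, so $Q_0(y')\lesssim K^{-5}$ and $f(y')\lesssim\lambda/L$. The positive operator $R=I-W_i^t$ is bounded above by both $I$ and $tB_i$. Thus (2.3) gives
$$\langle Ry,y\rangle\le2t\langle B_iy',y'\rangle+2\|y-y'\|^2\lesssim\lambda t/K^2 .$$
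The sum $G$ of these quantities over all runs is therefore $\lesssim K^{-2}$.

There are at most $K^7$ slots. Their comparison vectors differ from each other by $\lesssim K^{-9}$ and from $h$ by $\lesssim K^{-2}$. So the sequence of comparison vectors, with $h$ added at both ends, has total variation $J\lesssim K^{-2}$.

Now follow the orbit of $h$, and put $\delta=1-\langle\Phi h,h\rangle$. A run starting at $z$ decreases the inner product with $y$ by $\langle Rz,y\rangle$. The sum of $\langle Rz,z\rangle$ over all runs is at most $1-\|\Phi h\|^2\le2\delta$. Telescoping and the Cauchy–Schwarz inequality give $\delta\le J+\sqrt{2\delta G}$. Hence $\delta\le2J+2G$, and (2.4) is proved.

*Step 5: the track.* Starting at $v$, perform the stages $\Phi_n$ with $\theta=n/K$ for $0\le n<K$. Let $h_n$ be the corresponding unit vectors, with $h_K=v'$. Then $\|h_{n+1}-h_n\|\le2/K$. By (2.4), both $\Phi_nh_n$ and $\Phi_n^*h_n$ are within $\lesssim1/K$ of $h_n$. Therefore
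$$\|\Phi_n^*h_{n+1}-h_n\|\lesssim K^{-1},\qquad|1-\langle\Phi_nh_n,h_{n+1}\rangle|\lesssim K^{-2}.$$
Write the state after $n$ stages as $\rho_nh_n+w_n$, with $w_n\perp h_n$. Then $\|w_{n+1}\|\le\kappa\|w_n\|+O(1/K)$, so $\|w_n\|\lesssim1/K$. The last display now gives $|\rho_{n+1}-\rho_n|\lesssim K^{-2}$. Hence the state after $n$ stages is within $\lesssim1/K$ of $h_n$ for every $n\le K$.

Take this orbit, step by step, as the track, and replace its last point by $v'$. This gives (a), and the total decrease of the squared norm is $\lesssim1/K$.

The middle step of a block decreases the squared norm by at least the current value of $f$. By (2.2), all values of $f$ in the block are comparable. Thus $\sum f(z_k)\lesssim L/K=K$, which gives (b). Finally, $x$ varies by $\lesssim K^{-1/2}$ during a stage, by the argument for (2.5) applied to single steps. Since $\langle h_n,v\rangle\ge0$, (c) follows. □

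The remaining two lemmas provide a motion that is visible in the weak topology and can be repeated indefinitely.

**Definition 2.2** A *loop* is a finite sequence $y_0=0,y_1,\dots,y_P=0$ whose steps $y_n-y_{n-1}$ are colored $1,2,3,1,2,3,\dots$. The *deficit* of a step $d$ against a collection of loops is the supremum of $\max\{0,-\langle d,y\rangle\}$ over all endpoints $y$ of steps of the same color in the collection.

**Lemma 2.6** *There are uniformly bounded loops $Y_1,Y_2,\dots$ in a separable Hilbert space, all with the same vertex $y_1=w\ne0$, such that the total deficit of the steps of $Y_r$ is $\lesssim1$ against $Y_r$ and $\lesssim2^{-r}$ against $\{Y_s:s>r\}$.*

*Proof* We work in $L^2(0,\infty)\oplus L^2(0,\pi)$. In the first summand, put $g_\ell(t)=c_\ell e^{-\ell t}$, where
$$c_1=1,\qquad c_{\ell+1}=c_\ell\Big(1+\frac1{2\ell}\Big)(1+2\eta_\ell),\qquad\eta_\ell=2^{-\ell-1}.$$
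Then $c_\ell\lesssim\sqrt\ell$ and $\langle g_k,g_\ell\rangle=c_kc_\ell/(k+\ell)$. So $R_0=\sup\|g_\ell\|$ is finite, and these inner products are positive and tend to zero as $k\to\infty$. Put
$$d_\ell=(1-\eta_\ell)g_{\ell+1}-g_\ell,\qquad d_\ell'=\eta_\ell g_{\ell+1},$$
$$\Gamma_k=\{ag_k+bg_{k+1}:a,b\ge0,\ \tfrac12\le a+b\le1\}.$$
For $k\ge\ell$ we have $\langle g_{\ell+1},g_k\rangle\ge(1+2\eta_\ell)\langle g_\ell,g_k\rangle$. Hence $\langle d_\ell,\cdot\rangle>0$ on $\Gamma_k$.

In the second summand, take the two orthonormal sequences
$$\varphi_\ell=\sqrt{2/\pi}\,\cos\ell t,\qquad\psi_\ell=\sqrt{2/\pi}\,\sin(\ell+\tfrac12)t .$$
Since $\langle\psi_\ell,\varphi_k\rangle=\frac2\pi\frac{\ell+1/2}{(\ell+1/2)^2-k^2}$, the vector $\psi_\ell-\varphi_\ell$ has positive inner products with both $\varphi_k$ and $\psi_k$ when $k<\ell$.

We can therefore choose $M_1,\delta_1,M_2,\delta_2,\dots$ in this order, with $M_\ell\ge1$ large, $\delta_\ell>0$ small and $n_\ell=M_\ell/\delta_\ell$ an integer, so that
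$$M_\ell\delta_k\langle\psi_\ell-\varphi_\ell,e\rangle\ge2R_0^2\qquad(k<\ell,\ e\in\{\varphi_k,\psi_k\}), \tag{2.6}$$
$$2M_\ell\delta_k\le\min\{2^{-k},\langle d_\ell,g\rangle,\langle d'_\ell,g\rangle\}\qquad(k\ge\ell,\ g\in\Gamma_k). \tag{2.7}$$

A *passage* of level $\ell$ with drifts $(d,d')$ repeats the following three steps $n_\ell$ times:
$$\frac{M_\ell\varphi_\ell}{n_\ell},\qquad\frac{M_\ell(\psi_\ell-\varphi_\ell)+d}{n_\ell},\qquad\frac{-M_\ell\psi_\ell+d'}{n_\ell}.$$
The second components of its endpoints of colors $1,2,3$ lie, respectively, in
$$\{0,\delta_\ell\varphi_\ell\},\qquad\{\delta_\ell\varphi_\ell,\delta_\ell\psi_\ell\},\qquad\{\delta_\ell\psi_\ell,0\}.$$
The *forward* passage of level $\ell$ has drifts $(d_\ell,d_\ell')$. It leads from $g_\ell$ to $g_{\ell+1}$, with first components in $\Gamma_\ell$.

A forward step of level $\ell$ has nonnegative inner product with every forward endpoint of its color, at any level $k$. For color 1 this is immediate. For color 3 only $k=\ell$ needs attention, and (2.7) applies. For color 2 use (2.6) if $k<\ell$ and (2.7) if $k\ge\ell$.

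Choose $\ell_1=2$ and $\ell_{r+1}\ge2\ell_r$ so that $\langle g_{\ell_r},g_k\rangle\le2^{-r}$ for all $k\ge\ell_{r+1}$. The loop $Y_r$ consists of the forward passages of levels $1,\dots,\ell_r-1$, followed by a *return* passage of level $\ell_{r+1}$ with drifts $(-g_{\ell_r},0)$. We replace its initial vertex $g_1$ by $0$, so that its first step is $w=g_1+\delta_1\varphi_1$.

We estimate the deficits of $Y_r$ against the loops $Y_s$ with $s\ge r$. Steps of color 1 have none. For color 3 only the return steps contribute, and their total is at most $2^{-\ell_{r+1}}$ by (2.7).

A forward step of color 2 can have a deficit only at return endpoints. Their first components are nonnegative multiples of $g_{\ell_s}$, on which $d_\ell$ is nonnegative. By (2.7), each forward passage contributes at most $2^{-\ell_{r+1}}$. The total is at most $\ell_r2^{-\ell_{r+1}}\le2^{-r}$.

It remains to consider the return steps of color 2. By (2.6), they have no deficit at forward endpoints of level below $\ell_{r+1}$. At the other forward endpoints, and at return endpoints with $s>r$, their total deficit is at most $2^{-r}+2^{-\ell_{r+1}}$. At their own endpoints it is at most $R_0^2+1$. □

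**Lemma 2.7** *There are a three-color system of total weight at most $1/2$ on a separable space $X$, a vector $w\ne0$, orthonormal vectors $o,u_r,u_r'$ $(r\ge1)$ orthogonal to $w$, and positive numbers $R,\gamma_r,\rho_r,s_r$ with $\gamma_r^2+\rho_r^2=R^2$, such that:*

(a) *$f(\gamma_ro+tu_r)=0$ whenever $t\ge-s_r$;*

(b) *for each $r$, a finite track $Z_r$ in the ball of radius $R$ leads from $\gamma_ro+\rho_ru_r'$ to $\gamma_{r+1}o+\rho_{r+1}u_{r+1}$, uses one color at a time, and contains a point $z$ with $\langle z,w\rangle=\|w\|^2$;*

(c) *the defects of the $Z_r$ add up to at most $\|w\|/10$.*

*Proof* First we remove the deficits of the loops in Lemma 2.6. Add new orthonormal vectors $o,o_r,e_{r,n}$, and lift the vertices $y_0,\dots,y_P$ of $Y_r$ to
$$x_{r,n}=y_n+h_no_r+\gamma_{r,n}o+\rho_{r,n}e_{r,n}.$$
Put $h_0=h_P=0$. For $0<n<P$, let $h_n$ be $1$ plus the total deficit of the first $n$ steps against $Y_r$. The numbers $\gamma_{r,n}$ start at $1$ and are carried over from the end of one loop to the start of the next. At each step they increase by its deficit against the later loops plus a positive amount, these amounts being summable.

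All these numbers are bounded. So for large $R$ we can choose $\rho_{r,n}>0$ with $\|x_{r,n}\|=R$. Every lifted step $d$ now satisfies
$$\langle d,x\rangle\ge0\quad\text{for each endpoint }x\text{ of a later step of the same color.} \tag{2.8}$$
Indeed, the $e$-components involved are orthogonal. The $o$-component compensates the deficit against later loops. The $o_r$-component does so within $Y_r$, except at $y_P=0$, where there is no deficit.

Put $\gamma_r=\gamma_{r,0}$, $\rho_r=\rho_{r,0}$, $u_r'=e_{r,0}$ and $u_{r+1}=e_{r,P}$. Let $u_1$ be one more new unit vector.

Next we replace each lifted step, from $x$ to $x'$, by projections. Let $a=(x+x')/2$ and $b=(x'-x)/2$, so that $a\perp b$. Let $b^*$ be a vector in a new orthogonal direction with $\|b^*\|=\|b\|$, and put $U(\theta)=-b\cos\theta+b^*\sin\theta$. For a large integer $q$, consider
$$z^t=a+\cos^t(\pi/q)\,U(t\pi/q),\qquad G^t=\{\langle\cdot,U'(t\pi/q)\rangle\ge0\}\qquad(1\le t\le q),$$
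with $z^0=x$. Since $\langle U(\theta),U'(\theta')\rangle=\|b\|^2\sin(\theta-\theta')$, we have $z^t=P_{G^t}z^{t-1}$ and $z^t\in G^1\cap\dots\cap G^t$.

Give these half-spaces the color of the step. By (2.8), each $z^t$ also lies in all half-spaces that come from earlier steps of that color. Moreover, $z^q\to x'$ as $q\to\infty$.

List all the half-spaces in order as $G_1,G_2,\dots$. Let $z$ be the point to be projected onto $G_n$, and let $z'=P_{G_n}z$. The segment $[z,z']$ lies in all earlier half-spaces of the same color. Switch on that color, follow the points $z'+(1-\varepsilon_n)^t(z-z')$ for $0\le t<t_n$, and finish at $z'$. The defect of this piece is at most
$$R(1-\varepsilon_n)^{t_n}+Rt_n\sum_{n'>n}\varepsilon_{n'} .$$
At the end of each lifted step, replace $z^q$ by $x'$. Choosing the numbers $q$ first, and then $\varepsilon_1,t_1,\varepsilon_2,t_2,\dots$ in order, gives (b), (c) and the bound on the total weight.

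Every lifted step has a positive $o$-component. At most one has a nonzero $u_r$-component, and that component is positive. This gives (a). □

## 3 Main results

In each theorem, "always" means for every Hilbert space, every finite family of the stated type with a common fixed point, every $x_0$, and every choice of $\beta_k^i\in[\xi_k,\zeta]$.

**Theorem 3.1** *Let $\{\xi_k\}\subset(0,1]$ be nonincreasing and $1\le\zeta<2$. For projections onto closed convex sets, (1.2) always converges weakly to a point of $C$ if and only if*
$$\liminf_{k\to\infty}\xi_k\log^2k>0. \tag{3.1}$$
*If (3.1) fails, there are ten closed convex cones in $\ell^2$ and parameters in $[\xi_k,1]$ for which some orbit does not converge weakly.*

*Proof* First we prove sufficiency. Write (1.2) one projection at a time, as in Lemma 2.3, so that $x_k=y_{Nk}$. Let $b_k^2$ be the sum of the $a_n^2$ in sweep $k$.

Any two points of this sweep are at distance at most $\sqrt{2N}\,b_k$. Each $C_i$ is within $b_k/\sqrt{\xi_k}$ of one of them. Hence
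$$D_s^2\le6Nb_k^2/\xi_k\qquad(Nk\le s<Nk+N). \tag{3.2}$$
Apply Lemma 2.3(i) with $n=Nk$, $m=N\lfloor k/2\rfloor$ and $\Lambda=3N/\sqrt{\xi_k}$. Whenever $k\sqrt{\xi_k}>12$, we obtain
$$\max_i\operatorname{dist}(x_k,C_i)^2\le\frac{42N}{\sqrt{\xi_k}\,\log(k\sqrt{\xi_k}/12)}\sum_{l\ge\lfloor k/2\rfloor}b_l^2 .$$
Under (3.1) the fraction is bounded, and the sum tends to zero. Lemma 2.1 gives weak convergence to a point of $C$.

Next suppose that (3.1) fails. We construct a nine-color system and an infinite track such that
$$\text{defect}+\Big(\sum_k\xi_kf(z_k)\Big)^{1/2}\le\|w\|/3, \tag{3.3}$$
and such that $\langle z_k,w\rangle$ takes each of the values $0$ and $\|w\|^2$ infinitely often.

Start with the system of Lemma 2.7, in colors $1,2,3$. For each $r$ we shall choose integers $j_r$ and $n_r$. Put $J_r=\lceil2\log_2n_r\rceil$ and $\xi=\xi_{n_r}$. Let $v_{r,J_r}=u_r$ and $v_{r,j_r}=u_r'$, and let $v_{r,j}$ be new orthonormal vectors for $j_r<j<J_r$.

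For $j_r<j\le J_r$, attach a copy of the system of Lemma 2.5 with $v=v_{r,j}$, $v'=v_{r,j-1}$ and
$$m=\min\big\{\lfloor\sqrt{j/30}\rfloor,\ \lfloor\log_2\xi^{-1/2}\rfloor\big\}.$$
All its other directions are new. It uses colors $4,5,6$ if $j$ is even and $7,8,9$ if $j$ is odd. Thus copies that share colors act on orthogonal subspaces. Writing $K_{r,j}=2^m$, we have $\xi K_{r,j}\le1/K_{r,j}$ and
$$\kappa_r:=\sum_jK_{r,j}^{-1}\le2\sum_{j>j_r}2^{-\sqrt{j/30}}+2J_r\sqrt\xi . \tag{3.4}$$

Round $r$ of the track has three parts.

1. *Wait at $\gamma_ro+\rho_ru_r$ until time $n_r$, with all switches off.* There is no defect. Only the copy with index $J_r$ contributes to $f$, so this part adds $\lesssim R^2n_r2^{-J_r}\le R^2/n_r$ to the sum in (3.3).

2. *For $j=J_r,\dots,j_r+1$, follow $\gamma_ro+\rho_rz_k$, where $\{z_k\}$ is the track of copy $j$.* The total defect is $\lesssim R\kappa_r$. By Lemma 2.5(a) and (b), copy $j$ and its two neighbors add $\lesssim R^2\xi K_{r,j}$ to the sum, and the other copies add nothing. Suppose that $c_0RK_{r,J_r}^{-1/2}\le s_r$. Then, by Lemmas 2.5(c) and 2.7(a), colors $1,2,3$ contribute only when $j=j_r+1$. There they add $\lesssim R^2\xi4^{j_r}$.

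3. *Follow $Z_r$.* This adds at most $R^2\xi|Z_r|$ to the sum, where $|Z_r|$ is the length of $Z_r$.

Choose $j_r$ so that the first term in (3.4) is small. Then choose $n_r$ beyond the end of round $r-1$, and far along a subsequence on which $\xi_n\log^2n\to0$. This makes $\kappa_r$ and all the contributions above as small as we wish. It also ensures that $J_r>j_r+1$, that $m\ge m_0$, and that the supposition in part 2 holds. We may therefore arrange that the total weight is at most $1$ and that (3.3) holds.

Finally, put $\beta_k^i=\max\{\chi_k^i,\xi_k\}$. By Lemma 2.4, some orbit of (1.2) for ten cones stays within $\|w\|/3$ of the track. So $\langle x_k,w\rangle$ does not converge. □

**Theorem 3.2** *Let $\{\xi_k\}$ and $\zeta$ be as in Theorem 3.1. For projections onto closed subspaces, (1.2) always converges strongly to a point of $C$ if and only if*
$$\sum_{k\ge1}\frac{\sqrt{\xi_k}}k=\infty .$$
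*If the series converges, strong convergence can fail for seven subspaces of $\ell^2$.*

*Proof* If the series diverges, apply Lemma 2.3(ii) with $t_n=\sqrt{\xi_{\lfloor n/N\rfloor}}$. Its hypotheses follow from (3.2).

Suppose that the series converges, and put $n_j=2^{\lfloor j/2\rfloor}$. By monotonicity, $\sum_j\sqrt{\xi_{n_j}}<\infty$. Take orthonormal vectors $v_j$ for $j\ge j_0$. Join $v_j$ to $v_{j+1}$ by a copy of Lemma 2.5 with
$$m=\min\big\{\lfloor\sqrt{j/30}\rfloor,\ \lfloor\log_2\xi_{n_j}^{-1/2}\rfloor\big\},\qquad K_j=2^m .$$
As before, the other directions are new and two groups of three colors alternate. We have $\sum1/K_j<\infty$.

Wait at $v_{j_0}$ until time $n_{j_0}$, and then follow the tracks in order. By Lemma 2.5(a), track $j$ starts no earlier than $n_j$. The defect, the total weight and $\sum\xi_kf(z_k)$ are therefore all
$$\lesssim2^{-j_0/2}+\sum_{j\ge j_0}1/K_j .$$
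For large $j_0$, Lemma 2.4 with $\beta_k^i=\max\{\chi_k^i,\xi_k\}$ gives an orbit for seven subspaces that passes within $1/4$ of every $v_j$. It is not Cauchy. □

For general mappings, no decay at all is allowed.

**Theorem 3.3** *Let $\{\xi_k\}$ and $\zeta$ be as in Theorem 3.1. For firmly nonexpansive mappings, (1.2) always converges weakly to a point of $C$ if and only if $\inf\xi_k>0$. If $\xi_k\to0$, weak convergence can fail for seven mappings of $\ell^2$.*

*Proof* Sufficiency is classical. A factor applied at $y$ decreases the squared distance to any point of $C$ by at least $\beta(2-\beta)\|y-T_iy\|^2$. Hence $x_k-T_ix_k\to0$ for each $i$, and Lemma 2.1 applies.

Suppose that $\xi_k\to0$. The first three mappings are the $I-A_i$ of Lemma 2.7. For integers $j_r<J_r$ to be chosen, introduce vectors $v_{r,j}$ as in the proof of Theorem 3.1. Identify the plane $E_{r,j}$ spanned by $v_{r,j}$ and $v_{r,j-1}$ with $\mathbb C$, these vectors corresponding to $1$ and $\mathrm i$. Put $\omega_j=\pi2^{-j-1}$.

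For each parity, define two linear mappings $T^\pm$. On every $E_{r,j}$ with $j$ of that parity, they multiply by $(1+e^{\pm2\mathrm i\omega_j})/2$. On the orthogonal complement, they are the identity. These four mappings are firmly nonexpansive, and we place the members of each pair next to each other in the sweep.

On $E_{r,j}$, the pair of the same parity as $j$ acts as multiplication by
$$\cos^2\omega_j\ \text{ for parameters }(1,1),\qquad e^{\mathrm i\omega_j/2}+O(\omega_j^2)\ \text{ for parameters }(1,\tfrac12).$$
The other pair, with parameters $(1,1)$, preserves $E_{r,j}$ and differs from the identity there by $O(\omega_j^2)$.

Round $r$ of a comparison sequence again has three parts.

1. Wait at $\gamma_ro+\rho_ru_r$ until time $n_r$, with all parameters equal to $1$.
2. For $j=J_r,\dots,j_r+1$, rotate $\rho_rv_{r,j}$ to $\rho_rv_{r,j-1}$ in $2^{j+1}$ equal steps. Use $(1,\frac12)$ for the pair of the parity of $j$, $(1,1)$ for the other pair, and $\xi_k$ for the first three mappings. By Lemma 2.7(a), these three fix the comparison points unless $j=j_r+1$.
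3. Follow $Z_r$, with parameter $1$ for its current color and $\xi_k$ for the other six mappings.

Apart from the defect of $Z_r$, the one-sweep errors in this round add up to
$$\lesssim R\big(n_r4^{-J_r}+2^{-j_r}+\xi_{n_r}(2^{j_r}+|Z_r|)\big).$$
Choose $j_r$ first, then $n_r$ beyond the previous round and with $\xi_{n_r}\le\frac12$, and then $J_r$. In this way the sum of all errors can be made at most $\|w\|/3$. Every sweep is nonexpansive, so the true orbit stays within $\|w\|/3$ of the comparison sequence. Again $\langle x_k,w\rangle$ does not converge. □

## 4 An extension to irregular orders

A set may be used rarely instead of weakly. Consider
$$y_{n+1}=P_{C_{r(n)}}y_n , \tag{4.1}$$
where $C_1,\dots,C_N$ are closed and convex, with intersection $C\ne\emptyset$. We say that the order has *gaps at most $L_n$* if, for all large $n$, every index occurs among $r(n-L_n),\dots,r(n-1)$.

**Theorem 4.1** *Let $\{L_n\}$ be a nondecreasing sequence of positive integers.*

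(i) *If $L_n=O(\log n)$, every sequence (4.1) with gaps at most $L_n$ converges weakly to a point of $C$. For subspaces it converges strongly.*

(ii) *If $\limsup L_n/\log^2n=\infty$, some sequence (4.1) for ten closed convex cones has gaps at most $L_n$ and does not converge weakly.*

(iii) *If $\sum1/(n\sqrt{L_n})<\infty$, some sequence (4.1) for seven subspaces has gaps at most $L_n$ and does not converge strongly.*

*Proof* (i) We may assume that $L_n=\lceil c\log n\rceil$. For large $s$,
$$D_s^2\le L_s\sum_{j=s-L_s}^{s-1}a_j^2 .$$
Apply Lemma 2.3(i) with $m=\lfloor n/2\rfloor$, $\Lambda=L_n$ and $\Delta=\sum_{j\ge m-L_n}a_j^2$. It gives $D_n\to0$, so Lemma 2.1 applies. The same display gives $\sum D_n^2/L_n^2<\infty$. For subspaces we can therefore use Lemma 2.3(ii) with $t_n=1/L_n$.

(ii) and (iii) Divide the nonnegative integers into windows $[k_t,k_{t+1})$, where $k_0=0$ and
$$k_{t+1}-k_t=\ell_t:=\max\big\{1,\min\{k_t,\lfloor L_{k_t}/20\rfloor\}\big\}.$$
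Put $\xi_k=1/\ell_t$ on window $t$. This sequence is nonincreasing, and $k_{t+1}\le2k_t$ for $t\ge1$. Hence $\liminf\xi_k\log^2k=0$ in case (ii), and $\sum\sqrt{\xi_k}/k<\infty$ in case (iii).

Take the track constructed for $\{\xi_k\}$ in Theorem 3.1 or Theorem 3.2, respectively. In each window, choose a time at which $f(z_k)$ is smallest, and turn on all switches at that time. The sum in Lemma 2.4(ii) is then at most $\sum\xi_kf(z_k)$, so the resulting orbit fails to converge as before.

All parameters are now $0$ or $1$. Deleting the identity factors leaves a sequence of the form (4.1), with between one and ten projections per sweep. Projection number $n$ belongs to a sweep $k\le n$, say in window $t$. For large $n$, the complete sweep in window $t-1$ lies among the preceding $20\ell_t\le L_{k_t}\le L_n$ projections. □

If the indices $r(n)$ are independent and uniformly distributed, the Borel–Cantelli lemma gives gaps $O(\log n)$ almost surely. By (i), almost every order therefore gives weak convergence simultaneously for all Hilbert spaces, all $N$-tuples of closed convex sets with a common point, and all starting points.
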